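# Testing the Monge Property in Three and Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2003, Parnas, Ron, and Rubinfeld showed that $O(\epsilon^{-1}\lg^2 n)$ entries of an $n\times n$ array, all chosen in advance, suffice to distinguish a Monge array from one that needs more than an $\epsilon$ fraction of its entries changed to become Monge. They left higher dimensions open. There, by a theorem of Bein, Brucker, Park, and Pathak, the Monge property characterizes the cost arrays for which the northwest corner rule solves the transportation problem. This paper shows that the two-dimensional result breaks down in the very next dimensions, for a small absolute constant $\epsilon$. In four or more dimensions, every tester must read $\Omega(n^{1/3})$ entries, even if it is adaptive and has two-sided error. In three dimensions, a nonadaptive tester must read $\Omega(n^{2/3})$ entries, and a tester with any fixed number $r$ of rounds must read $\Omega(n^{1/(3r)})$. Thus polylogarithmic nonadaptive testers exist in two dimensions and in no higher dimension. Whether unrestricted adaptivity permits a polylogarithmic tester in three dimensions remains open.

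## 1 Introduction

An instance of the $d$-dimensional transportation problem consists of an $n\times\cdots\times n$ cost array $C=\{c[i]\}$, indexed by $d$-tuples $i=(i_1,\dots,i_d)$, and $d$ supply-demand vectors. We seek a nonnegative array $X$ that has these vectors as its marginals and minimizes $\sum_i c[i]x[i]$. Extending work of Hoffman [6], Bein, Brucker, Park, and Pathak [4] proved that an $O(d^2n)$-time greedy algorithm is optimal for all supply-demand vectors exactly when

$$c[i\wedge j]+c[i\vee j]\le c[i]+c[j]\qquad\text{for all } i \text{ and } j. \tag{1}$$

Here $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. An array satisfying (1) is called a *Monge array*, or a submodular function on a grid.

The greedy algorithm is most valuable when $C$ is given implicitly and is too large to read. But then its hypothesis cannot be verified either, since one unread entry can violate (1). It is natural to ask whether the hypothesis can at least be checked approximately.

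Call $C$ *$\epsilon$-far* if it differs from every real Monge array in more than $\epsilon n^d$ entries. An *$\epsilon$-tester* is a randomized algorithm that queries entries of $C$, accepts every Monge array with probability at least $2/3$, and rejects every $\epsilon$-far array with probability at least $2/3$. It uses *$r$ rounds* if its queries come in $r$ batches, each of which may depend on the answers to earlier batches. A one-round tester is *nonadaptive*.

Parnas, Ron, and Rubinfeld [9] introduced this problem and gave a two-dimensional tester making $O(\epsilon^{-1}\lg^2 n)$ queries. For fixed $d\ge3$ and fixed $\epsilon$, the best upper bound we know is $O(n^{d-1})$, which follows from Ben-Eliezer's work on arbitrary local properties [5]. At the opposite extreme, where $n=2$ and $d$ grows, Seshadhri and Vondrák [10] gave a tester making $2^{O(\sqrt d\lg d)}$ queries for constant $\epsilon$, and Palit and Yoshida [8] recently proved that $2^{\Omega(\sqrt d)}$ are necessary. That lower bound is a constant when $d$ is fixed. We know of no earlier result excluding a nonadaptive polylogarithmic tester in three or four dimensions.

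In this paper, we prove the following for every $\epsilon\le10^{-9}$.

1. For $d\ge4$, every $\epsilon$-tester makes $\Omega(n^{1/3})$ queries.
2. For $d=3$, every nonadaptive $\epsilon$-tester makes $\Omega(n^{2/3})$ queries.
3. For $d=3$ and $n^{1/r}\ge1000r$, every $r$-round $\epsilon$-tester makes $\Omega(n^{1/(3r)}/r^{2/3})$ queries. In particular, a polylogarithmic tester needs $\Omega(\lg n/\lg\lg n)$ rounds.

The hard arrays have integer entries of $O(\lg n)$ bits. These bounds decide the existence of polylogarithmic nonadaptive testers in every fixed dimension. They decide it for adaptive testers in every fixed dimension except three, a case we do not settle.

The proofs use arrays given by one formula below an oblique hyperplane and by another above it. Distant entries on one side bound each entry of the hyperplane from above, and distant entries on the other side bound it from below. The gap between the two bounds can be made an arbitrary sum of three two-dimensional arrays. A negative gap is expensive to repair, yet it can be hidden from a tester.

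Some ingredients are borrowed. Seshadhri and Vondrák [10] used regions where (1) is tight to make a few violations expensive. Violated triangles underlie the lower bounds for testing metrics; see Bao, Kannan, and Waingarten [3]. Expanding a square turns a zero-sum condition into a sum of pairwise weights, as in Abboud, Lewi, and Williams [1]. Hiding a bit in the parity of three random signs is a standard device.

Section 2 defines our arrays and bounds their distance from the Monge arrays. Section 3 reviews the two-dimensional tester and points out the step that fails in three dimensions. Section 4 proves the lower bounds, and Section 5 lists what remains open.

## 2 Wall Arrays

This section constructs the arrays used in all our lower bounds. Indices start at $0$, and $e_k$ denotes the $k$th unit vector.

**Definition 2.1** For $k<\ell$, the *unit square* at $i$ in directions $(k,\ell)$ has corners $i$, $i+e_k$, $i+e_\ell$, and $i+e_k+e_\ell$. Its *slack* is

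$$c[i+e_k]+c[i+e_\ell]-c[i]-c[i+e_k+e_\ell].$$

The slack of a larger axis-parallel rectangle is defined from its corners in the same way, and it equals the total slack of its unit squares.

**Lemma 2.2 (Aggarwal and Park [2]; see also [4])** An array is Monge if and only if each of its two-dimensional planes is Monge, that is, if and only if every unit square has nonnegative slack. ■

For the rest of this section, $d$ is $3$ or $4$. When $d=3$, we set $i_4=0$ in all formulas. Let

$$w(i)=i_1+i_2-i_3-i_4 ,$$

and call $i$ a *wall point* if $w(i)=0$.

**Definition 2.3** Let $f_{12}$, $f_{13}$, and $f_{23}$ be $m\times m$ arrays with entries in $[-H,H]$, and let $K=8H$. For $i\in\{0,\dots,m-1\}^d$, put

$$\begin{aligned}
c^-[i]&=-2K(i_1+i_2)(i_3+i_4)+f_{13}[i_1,i_3]+f_{23}[i_2,i_3],\\
c^+[i]&=-K(i_1+i_2)^2-K(i_3+i_4)^2-f_{12}[i_1,i_2].
\end{aligned}$$

The associated *wall array* has $c[i]=c^-[i]$ if $w(i)\le0$ and $c[i]=c^+[i]$ if $w(i)>0$. The *gap* at a wall point $v$ is

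$$g(v)=c^-[v]-c^+[v]=f_{12}[v_1,v_2]+f_{13}[v_1,v_3]+f_{23}[v_2,v_3].$$

We will use two features of these formulas.

(a) After expansion, no term of $c^-$ involves both $i_1$ and $i_2$, and none involves both $i_3$ and $i_4$. Hence every rectangle in directions $(1,2)$ or $(3,4)$ has slack zero in $c^-$.

(b) The array $c^+$ is a function of $(i_1,i_2)$ plus a function of $(i_3,i_4)$.

**Theorem 2.4** A wall array whose gaps are all nonnegative is Monge.

**Proof** Let $\psi(t)=\max\{t,0\}^2$ and

$$\hat c[i]=-2(i_1+i_2)(i_3+i_4)-\psi(w(i)).$$

Then $|c[i]-K\hat c[i]|\le2H$ for every $i$. A unit square with slack at least $1$ in $\hat c$ therefore has slack at least $K-8H=0$ in $c$.

Let $t$ be the average of $w$ over the corners of a unit square; this is an integer. The second difference $\psi''(t)=\psi(t+1)-2\psi(t)+\psi(t-1)$ equals $0$ for $t<0$, equals $1$ for $t=0$, and equals $2$ for $t>0$. In directions $(1,2)$ and $(3,4)$, the square has slack $\psi''(t)$ in $\hat c$. In directions $(k,\ell)$ with $k\le2<\ell$, it has slack $2-\psi''(t)$. Thus only three cases remain.

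- The directions are $(1,2)$ or $(3,4)$, and $t\le-1$. All corners have $w\le0$, so the slack in $c$ is zero by (a).
- The directions satisfy $k\le2<\ell$, and $t\ge2$. All corners have $w>0$, so the slack in $c$ is zero by (b).
- The directions satisfy $k\le2<\ell$, and $t=1$. The corner $v=i+e_\ell$ is a wall point, and the other three have $w>0$. By (b), the slack in $c$ is $c^-[v]-c^+[v]=g(v)\ge0$.

Lemma 2.2 completes the proof. ■

We next show that negative gaps cannot be repaired near the wall. Let $N=\lceil m/10\rceil$. Call a tuple *interior* if all $d$ of its coordinates lie in $\{N,\dots,m-N-1\}$. Call a set of $d$-tuples *separated* if no two of its members agree in two coordinates. A separated set has at most $m^2$ members. When $d=3$, every set of wall points is separated.

**Theorem 2.5** Let $C$ be a wall array of dimension $d\in\{3,4\}$, and let $V$ be a separated set of interior wall points with negative gaps. Then every Monge array differs from $C$ in at least $10^{-d-1}|V|\,m^{d-2}$ entries.

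**Proof** Assume $V$ is nonempty, and let $C'$ be Monge. Take any $v\in V$, $a\in\{0,\dots,N-1\}^d$, and $z\in\{m-N,\dots,m-1\}^d$, so that $a_k<v_k<z_k$ for all $k$. We exhibit at most ten *witnesses*, at one of which $C'$ must differ from $C$.

Suppose first that $d=4$. The first seven witnesses are

$$\begin{gathered}
(a_1,v_2,z_3,v_4),\quad(a_1,v_2,v_3,z_4),\quad(a_1,v_2,z_3,z_4),\\
(v_1,a_2,z_3,v_4),\quad(v_1,a_2,v_3,z_4),\quad(v_1,a_2,z_3,z_4),\\
(a_1,a_2,v_3,v_4).
\end{gathered}$$

Each has $w<0$. If $C'$ agrees with $C$ at all seven, then $\delta=c'-c^-$ vanishes there. By (a), rectangles in directions $(1,2)$ and $(3,4)$ have nonnegative slack in $\delta$. The first line of witnesses therefore gives $\delta[a_1,v_2,v_3,v_4]\le0$, and the second gives $\delta[v_1,a_2,v_3,v_4]\le0$. Consequently,

$$\delta[v]\le\delta[a_1,v_2,v_3,v_4]+\delta[v_1,a_2,v_3,v_4]-\delta[a_1,a_2,v_3,v_4]\le0,$$

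that is, $c'[v]\le c^-[v]$.

The last three witnesses are

$$y=(z_1,z_2,a_3,a_4),\qquad v\wedge y=(v_1,v_2,a_3,a_4),\qquad v\vee y=(z_1,z_2,v_3,v_4).$$

Each has $w>0$. If $C'$ agrees with $C$ at all three, then (1) and (b) give

$$c'[v]\ge c^+[v\wedge y]+c^+[v\vee y]-c^+[y]=c^+[v].$$

Agreement at all ten witnesses would thus imply $g(v)\ge0$, a contradiction.

When $d=3$, six witnesses suffice. Agreement at $(a_1,v_2,v_3)$, $(v_1,a_2,v_3)$, and $(a_1,a_2,v_3)$ gives $c'[v]\le c^-[v]$ by (a). Agreement at $y=(z_1,z_2,a_3)$, $v\wedge y$, and $v\vee y$ gives $c'[v]\ge c^+[v]$ by (b).

Now choose $v$, $a$, and $z$ independently and uniformly. In both dimensions, each witness retains some number $s\le2$ of the coordinates of $v$. Since $V$ is separated, at most $m^{2-s}$ of its members have prescribed values in those coordinates. The witness therefore equals any given tuple with probability at most

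$$\frac{m^{2-s}}{|V|\,N^{d-s}}\le\frac{10^d}{|V|\,m^{d-2}}.$$

With probability $1$, one of at most ten witnesses is a tuple where $C'$ and $C$ differ. The union bound gives the claimed number of such tuples. ■

As an example, we show that Lemma 2.2 has no approximate counterpart.

**Corollary 2.6** The $m\times m\times m$ array

$$c[i,j,k]=\begin{cases}-16(i+j)k-1&\text{if } i+j\le k,\\ -8(i+j)^2-8k^2&\text{otherwise}\end{cases}$$

differs from every Monge array in $\Omega(m^3)$ entries. Yet each of its two-dimensional planes can be made Monge by changing at most $m$ of that plane's $m^2$ entries.

**Proof** This is a wall array with $H=1$ and all gaps equal to $-1$. It has $\Omega(m^2)$ interior wall points, so Theorem 2.5 gives the first claim.

By the proof of Theorem 2.4, the planes in directions $(1,2)$ are already Monge. In any other plane, replace $c^-$ by $c^+$ at the at most $m$ wall points. The bound $|c-K\hat c|\le2H$ still holds, and the squares in the third case of that proof now have slack zero. ■

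## 3 The Parnas–Ron–Rubinfeld Result for Two-Dimensional Arrays

This section reviews the two-dimensional tester. We give a short proof, in a form that shows both that the tester is nonadaptive and where the dimension matters.

**Theorem 3.1 (Parnas, Ron, and Rubinfeld [9])** For $0<\epsilon<1$ and $n\ge2$, there is a nonadaptive $\epsilon$-tester for $n\times n$ arrays that makes $O(\epsilon^{-1}\lg^2n)$ queries.

**Proof** Bisect $[0,n-1]$ repeatedly at integer points until all intervals have length $1$, and call every interval that arises *basic*. Each $i$ with $0<i<n-1$ splits exactly one basic interval, which we denote $[i^-,i^+]$. Define

$$A(0)=A(n-1)=\{0,n-1\},\qquad A(i)=\{i\}\cup A(i^-)\cup A(i^+).$$

Apart from $0$ and $n-1$, each member of $A(i)$ splits a basic interval containing $[i^-,i^+]$. Hence $|A(i)|=O(\lg n)$.

Call $(i,j)$ *good* if the subarray on $A(i)\times A(j)$ is Monge. In that case every pair in $A(i)\times A(j)$ is also good. The tester samples $\lceil2/\epsilon\rceil$ pairs and accepts if all are good. It suffices to construct a Monge array $C'$ that agrees with $C$ at all good pairs. We may assume that the four corners are good, since otherwise no pair is.

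We keep every good entry, and we choose the others so that every product of two basic intervals has nonnegative slack.

First take the indices $0<i<n-1$ in order of increasing $|A(i)|$. The pairs $(i,0)$ and $(i,n-1)$ are both good or both not good. In the latter case, copy their entries from $(i^-,0)$ and $(i^-,n-1)$. Either way, both halves of $[i^-,i^+]\times[0,n-1]$ have nonnegative slack. Treat the other two sides of the array likewise.

Next take the remaining pairs $(i,j)$ in order of increasing $|A(i)|+|A(j)|$. The other eight entries on $\{i^-,i,i^+\}\times\{j^-,j,j^+\}$ are already defined. Moreover, the north, south, west, and east halves of $[i^-,i^+]\times[j^-,j^+]$ already have nonnegative slack. If $(i,j)$ is good, all nine entries come from a Monge subarray of $C$, so the four quarters have nonnegative slack.

Otherwise, choose $c'[i,j]$ so that the slack of the northwest quarter is the smaller of the slacks of the north and west halves. The northeast and southwest quarters then have nonnegative slack. The slack of the southeast quarter is the smaller of the slacks of the south and east halves, so it too is nonnegative.

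Every unit square is a product of basic intervals, so $C'$ is Monge. ■

The last step solves a $2\times2$ transportation problem by the northwest corner rule, and such a problem is always feasible. The corresponding step in three dimensions would fill in the center of a $3\times3\times3$ subarray. The six witnesses of Theorem 2.5 show that this can be impossible.

## 4 Our Results for Higher Dimensional Arrays

In this section, we prove the lower bounds. We begin with a random wall array common to all of them.

A *zero triple* is a triple $(u_1,u_2,u_3)$ of integers with sum zero. Each zero triple receives three signs $\xi_{12},\xi_{13},\xi_{23}\in\{-1,1\}$. Any two coordinates determine a zero triple, so we may write $\xi_{k\ell}[u,u']$ for the sign $\xi_{k\ell}$ of the zero triple with $u_k=u$ and $u_\ell=u'$.

Some fixed set of zero triples is declared *active*. We consider two experiments. In both, different triples receive their signs independently.

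- In the *even experiment*, the signs of each triple are uniform subject to having product $1$.
- In the *odd experiment*, the signs of each active triple are instead uniform subject to having product $-1$.

In either experiment, any two signs of a triple are independent and uniform.

Given *labels* $h_1,h_2,h_3:\{0,\dots,m-1\}\to\{-L,\dots,L\}$, write $u_k=h_k(i_k)$ and set

$$\begin{aligned}
f_{12}[i_1,i_2]&=4(u_1+u_2)^2+\xi_{12}[u_1,u_2]+1,\\
f_{13}[i_1,i_3]&=8u_1u_3+4u_3^2+\xi_{13}[u_1,u_3],\\
f_{23}[i_2,i_3]&=8u_2u_3+\xi_{23}[u_2,u_3].
\end{aligned}$$

Let $C$ be the resulting wall array, with $H=16L^2+2$. The gap at a wall point is

$$4(u_1+u_2+u_3)^2+\xi_{12}[u_1,u_2]+\xi_{13}[u_1,u_3]+\xi_{23}[u_2,u_3]+1. \tag{2}$$

If the labels do not sum to zero, (2) is positive. If they do, the three signs belong to one triple. When their product is $1$, their sum is $3$ or $-1$, so (2) is nonnegative. When their product is $-1$, (2) equals $-2$ with probability $1/4$.

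Finally, given nondecreasing surjections $\pi_k:\{0,\dots,n-1\}\to\{0,\dots,m-1\}$, the *input array* is

$$\tilde c[j_1,\dots,j_d]=c[\pi_1(j_1),\dots,\pi_d(j_d)].$$

The maps $\pi_k$ preserve minima and maxima. By Theorem 2.4, the input array is therefore always Monge in the even experiment. It also contains $C$ as a subarray, so at least as many changes are needed to make it Monge as are needed for $C$.

We call the labels together with the maps $\pi_k$ the *layout*. The layout will be random and independent of the signs. Each entry of the input array is determined by the layout and by the three signs attached to its pairs of labels. We say that the entry *involves* those three signs. An algorithm *exposes* a triple if the entries it reads together involve all three signs of that triple.

**Lemma 4.1** Suppose the input array of the odd experiment is $\epsilon$-far with probability at least $1/4000$. If there is an $r$-round $\epsilon$-tester making $q$ queries, then some deterministic $r$-round algorithm making $O(q)$ queries exposes an active triple with probability at least $10^{-4}$ in the even experiment.

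**Proof** Run a constant number of copies of the tester in parallel and take the majority, so that the error probability is at most $10^{-5}$. The probability of rejection in the odd experiment then exceeds that in the even experiment by at least

$$(1-10^{-5})/4000-10^{-5}>10^{-4}.$$

Fix the tester's random choices so that this inequality still holds.

Now fix a layout, and consider a complete sequence of queries and answers that exposes no active triple. Whether this sequence occurs depends on at most two signs of each active triple, so it has the same probability in both experiments. Summing over such sequences and averaging over layouts shows that the runs without exposure contribute equally to both rejection probabilities. It also shows that exposure has the same probability in both experiments. That probability must therefore be at least $10^{-4}$. ■

In four dimensions, the first three coordinates vary independently along the wall. We can therefore reveal the wall and use the labels to hide the negative gaps inside it.

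**Theorem 4.2** For $d\ge4$ and $\epsilon\le10^{-9}$, every $\epsilon$-tester for $d$-dimensional $n\times\cdots\times n$ arrays makes $\Omega(n^{1/3})$ queries, however many rounds it uses.

**Proof** It suffices to treat $d=4$. Adding coordinates on which the entries do not depend preserves the Monge property. It also preserves being $\epsilon$-far, since each four-dimensional copy must be repaired.

Assume $n\ge1000$. Let $m=n$, let each $\pi_k$ be the identity, and make every zero triple active. Let $L=16n$ and $R=2L+1$, and choose all $3n$ labels independently and uniformly from $\{-L,\dots,L\}$.

We first verify the hypothesis of Lemma 4.1. Let $W$ be the set of interior wall points. With $n'=n-2\lceil n/10\rceil\ge0.798n$, we have

$$|W|=(2n'^3+n')/3\ge n^3/3.$$

The labels of a given point sum to zero with probability $(3L^2+3L+1)/R^3\ge3/(4R)$. In the odd experiment, the expected number of points of $W$ with negative gap is therefore at least $3|W|/(16R)$.

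At most $3n|W|$ unordered pairs of points of $W$ agree in two coordinates. Two distinct wall points differ in one of their first three coordinates, so both have label sum zero with probability at most $1/R^2$. Start with the points of $W$ that have negative gap, and delete one point from each pair that agrees in two coordinates. This leaves a separated set $V$ with

$$\mathbf E|V|\ge\frac{3|W|}{16R}-\frac{3n|W|}{R^2}\ge\frac{3|W|}{32R}\ge\frac{n^2}{2000}.$$

Since $|V|\le n^2$ always, we have $|V|\ge n^2/4000$ with probability at least $1/4000$. In that event, Theorem 2.5 shows that more than $10^{-9}n^4$ entries must be changed.

Now consider a deterministic algorithm making $q$ queries in the even experiment, and fix all the signs. The answer to a query $i$ is then determined by $i$ and the labels $h_1(i_1),h_2(i_2),h_3(i_3)$. Reveal the labels one at a time, as they are first needed.

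Exposure requires three revealed labels, one from each coordinate, that sum to zero. At most $3q$ labels are revealed. Each is uniform over $R$ values given the earlier ones, and at most $q^2$ of those values complete a zero sum. Exposure thus has probability at most $3q^3/R$. By Lemma 4.1, every tester makes $\Omega(n^{1/3})$ queries. ■

In three dimensions, the wall has only $O(m^2)$ points, and Theorem 2.5 needs a constant fraction of them to have negative gap. We therefore hide the wall itself, using the maps $\pi_k$.

**Theorem 4.3** Let $\epsilon\le10^{-9}$ and $n^{1/r}\ge1000r$. Every $r$-round $\epsilon$-tester for $n\times n\times n$ arrays makes $\Omega(n^{1/(3r)}/r^{2/3})$ queries. For $r=1$, it makes $\Omega(n^{2/3})$ queries. The implied constants are absolute.

**Proof** Put

$$S=\lfloor n^{1/r}\rfloor,\qquad D=\lfloor S/(2r)\rfloor,\qquad B=S-D,\qquad m=B^r .$$

Then $B\ge500$, and Bernoulli's inequality gives $m\ge S^r/2\ge n/3$.

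Let $L=m$, $h_1(i)=h_2(i)=i$, and $h_3(i)=-i$. The labels of each wall point then form a zero triple. Declare this triple active, and call the wall point active, if none of the point's coordinates is congruent to $0$ or $-1$ modulo $B$. All other triples are inactive.

*The layout.* For $0\le t\le r$ and $0\le\beta<B^t$, the *level-$t$ block* $\beta$ consists of the indices $i$ with $\lfloor i/B^{r-t}\rfloor=\beta$. The maps $\pi_1,\pi_2,\pi_3$ are drawn independently, as follows. Give each block of level less than $r$ an independent uniform *offset* in $\{0,\dots,D\}$.

A position $j\ge S^r$ is mapped to $m-1$. Any other position has $r$ digits in base $S$, which we read from the most significant. It begins by *reaching* the level-$0$ block. On reaching a block $\beta$ of level $t<r$, subtract the offset of $\beta$ from digit $t+1$, and call the result $x$.

- If $0\le x<B$, the position reaches the level-$(t+1)$ block $B\beta+x$.
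- If $x<0$, the position stops and is mapped to the first index of $\beta$.
- If $x\ge B$, the position stops and is mapped to the last index of $\beta$.

A position that reaches a level-$r$ block is mapped to the single index in that block. The resulting map is nondecreasing, and it is onto because $B+D=S$. A position that does not reach level $r$ is mapped to an index congruent to $0$ or $-1$ modulo $B$. Hence each coordinate of an active wall point has exactly one preimage, and that preimage reaches level $r$.

*The distance.* Every pair $i_1,i_2$ between $\lceil m/10\rceil$ and $0.4m$ determines an interior wall point, and there are at least $(0.298m)^2$ such pairs. At most $6m^2/B\le0.012m^2$ wall points are inactive. So at least $0.07m^2$ interior wall points are active.

In the odd experiment, the set $V$ of those with negative gap has $\mathbf E|V|\ge0.0175m^2$. Since $|V|\le m^2$, we have $|V|\ge m^2/100$ with probability at least $0.0075$. In that event, Theorem 2.5 forces at least $10^{-6}m^3>10^{-9}n^3$ changes. Thus Lemma 4.1 applies.

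*Exposure in $r$ rounds.* Consider a deterministic $r$-round algorithm making $q$ queries in the even experiment, and fix all the signs. Call three level-$t$ blocks $\beta_1,\beta_2,\beta_3$, one for each coordinate, *aligned* if

$$\beta_3-\beta_1-\beta_2\in\{0,1\}.$$

The parents of aligned blocks are aligned, since a carry in the addition of two numbers is $0$ or $1$.

Let $E_t$ be the event that no aligned triple of level-$t$ blocks has all three of its blocks reached by coordinates of queries in the first $t$ rounds. The event $E_0$ always holds, and $E_r$ rules out the exposure of an active triple. We claim that, for $0\le t<r$,

$$\Pr[E_t\text{ holds and }E_{t+1}\text{ fails}]\le\frac{2q^3}{D+1}. \tag{3}$$

To prove this, reveal the offsets of all blocks of level less than $t$. Then run the first $t$ rounds. Whenever a coordinate of a query reaches a level-$t$ block, reveal the offsets of that block and of all blocks inside it.

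The revealed offsets determine the answers in these rounds. They therefore determine whether $E_t$ holds and which queries are made in round $t+1$. They also determine which level-$t$ block, if any, each position reaches. Given all this information, the offsets of the level-$t$ blocks not reached in the first $t$ rounds remain independent and uniform.

Suppose $E_t$ holds. Choose positions $j_1,j_2,j_3$, where $j_k$ is the $k$th coordinate of some query in the first $t+1$ rounds. There are at most $q^3$ choices. If these positions reach aligned blocks of level $t+1$, they also reach aligned blocks of level $t$. By $E_t$, one of the latter has an unrevealed offset. Once the offsets of the other two are fixed, at most two of its $D+1$ values give alignment at level $t+1$. This proves (3).

Summing (3) over $t$, exposure has probability at most

$$\frac{2rq^3}{D+1}\le\frac{4r^2q^3}{S}.$$

Lemma 4.1 now gives the first bound.

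*Exposure in one round.* For $r=1$, the set of queries is fixed, and there is a single offset $o_k$ for each coordinate. Let $T$ be the set of triples $(j_1,j_2,j_3)$ each of whose three two-coordinate projections is the corresponding projection of some query.

The Loomis–Whitney inequality [7] states that the squared size of a finite subset of $\mathbb Z^3$ is at most the product of the sizes of its three two-coordinate projections. Hence $|T|\le q^{3/2}$.

If an active triple is exposed, the unique preimage of its wall point lies in $T$ and satisfies

$$(j_1-o_1)+(j_2-o_2)=j_3-o_3 .$$

A given member of $T$ satisfies this equation with probability at most $1/(D+1)\le2/n$. Exposure thus has probability at most $2q^{3/2}/n$, and Lemma 4.1 gives the second bound. ■

**Corollary 4.4** Fix $d\ge2$ and $0<\epsilon\le10^{-9}$. A nonadaptive $\epsilon$-tester making $(\lg n)^{O(1)}$ queries exists if and only if $d=2$. For $d=3$, any $\epsilon$-tester making $(\lg n)^{O(1)}$ queries uses $\Omega(\lg n/\lg\lg n)$ rounds. For $d\ge4$, no such tester exists.

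**Proof** The first and last claims follow from Theorems 3.1, 4.2, and 4.3.

For the second, suppose the tester makes at most $(\lg n)^a$ queries, and let

$$r=\left\lfloor\frac{\lg n}{(3a+3)\lg\lg n}\right\rfloor.$$

For large $n$, we have $n^{1/r}\ge(\lg n)^{3a+3}\ge1000r$. By Theorem 4.3, a tester with at most $r$ rounds makes $\Omega((\lg n)^{a+1/3})$ queries. Our tester must therefore use more than $r$ rounds. ■

## 5 Concluding Remarks

Two questions remain.

1. We do not know whether a fully adaptive polylogarithmic tester exists in three dimensions. The arrays of Theorem 4.3 cannot decide this, because a binary search locates their wall, and a constant fraction of the wall then reveals a violation. In four dimensions, a wall with $\Theta(n^3)$ points needs only $\Theta(n^2)$ negative gaps, so locating it is not enough.

2. Our bounds separate polynomial from polylogarithmic complexity, but they do not determine the exponents. The upper bounds from [5] are $O(n^2)$ for $d=3$ and $O(n^3)$ for $d=4$. It would be interesting to know whether, in these dimensions, testing the Monge property takes asymptotically longer than the $O(n)$ time in which the greedy algorithm solves the transportation problem.
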